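# Compress-and-Estimate Source Coding with Nearest-Neighbor Encoders in Gaussian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed compression of memoryless, nonsingular, jointly Gaussian vectors under quadratic distortion when every encoder is a quantizer with convex cells, such as a nearest-neighbor quantizer. The blocklength, the codebooks and the decoder are arbitrary. We compare these encoders with compress-and-estimate (CE) coding, that is, with Gaussian test channels and no binning. The two rate-distortion regions are equal if and only if the covariance of the locally whitened observations has no eigenvalue below $1/2$. For every covariance, they agree below an explicit distortion level. For the scalar CEO problem with an unlimited number of identical sensors, we find the distortion-rate function of convex-cell encoders at every sum rate and signal-to-noise ratio (SNR). Above 0 dB, a single sensor is optimal up to a rate threshold. Beyond it, the optimum is attained by quantizing the coefficients of a tight frame, and time-sharing among CE schemes is strictly worse except at integer multiples of the threshold. For a vector source, we give a water-filling lower bound that is exact, with unlimited sensors, at all sufficiently large rates.

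## I. Introduction

In remote source coding, a decoder estimates a source from compressed noisy observations. In the compress-and-estimate (CE) scheme [2], each encoder runs an ordinary lossy compressor for its own observation, and only the decoder uses the joint statistics. Song, Rini, Kipnis and Goldsmith [1] computed the resulting distortion for a vector Gaussian source and one encoder, and bounded its gap from the indirect distortion-rate function (iDRF).

The CE distortion describes one choice of codebook. The operation performed by the encoder, a search for the nearest codeword, allows many others. The central unit knows the model and could load the encoders with codebooks of its own design, possibly aligned with one another. We ask how much of the CE loss this can remove.

With one encoder and no side information, it removes all of it. With several encoders, the classical optimal schemes also *bin*: they give the same index to distant inputs. A nearest-neighbor cell is convex, so it cannot do this explicitly. However, convex cells in high dimension can be long, thin and irregular, and might imitate bins. We prove converses that hold for all convex cells at every blocklength.

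#### Previous Work

Multiterminal CE coding and its rate allocation were studied in [2], [3]. Designing a codebook for a fixed minimum-distortion encoder is the mismatch problem of Lapidoth [4], in which the codeword is also the reconstruction. Without restrictions on the encoders, binning attains the optimum in coding with side information [5], in the Gaussian CEO problem [6], [7], and in the Gaussian two-encoder problem [8].

Effros and Muresan [9] showed that contiguous cells can be suboptimal in scalar network quantization. Özyılkan, Ballé and Erkip [10] observed that standard learned transform coders fail to bin. We know of no published exact limits for convex cells at unrestricted blocklength in these Gaussian networks.

Our converses use the reverse logarithmic Sobolev inequality of Artstein-Avidan, Klartag, Schütt and Werner [11]. Lemma 8 adapts Toscani's concavity of the reciprocal Fisher information [12] to a Gaussian reference measure. The auxiliary observations follow Ozarow [13], Oohama [7], and Wang, Chen and Wu [14]. The frame constructions come from [15], [16].

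#### Contributions

For nonsingular Gaussian networks with any number of vector encoders, we determine exactly when the CE region is the whole region of convex-cell encoders. We also show that the two always agree at low distortion.

We solve the scalar CEO problem with unlimited identical sensors for this class of encoders. The answer is in general not the convex hull of the CE performance. With finitely many sensors, or with a vector source, we obtain the exact answer in explicit ranges of rates. Outside these ranges, and for general strongly correlated networks at intermediate distortion, the problem remains open.

#### Paper Organization

Sec. II defines the model, Sec. III states the results with short proof outlines, and Sec. IV concludes. Full proofs are in the appendices.

#### Notation

Logarithms are natural, and $\preceq$ is the positive semidefinite order. For $s,r\ge0$, let
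$$
d_s(r)=\frac1{s+e^{2r}},\qquad a_s(r)=1-(1+s)d_s(r)=\frac{e^{2r}-1}{e^{2r}+s},\qquad \kappa(s)=\inf_{r>0}\frac r{a_s(r)}. \tag{1}
$$
Here $d_s(r)$ is the error in estimating a standard Gaussian from a Gaussian test channel of rate $r$ and side information of SNR $s$.

The function $a_s$ is strictly convex where $e^{2r}<s$ and strictly concave where $e^{2r}>s$. For $s\le1$, we have $\kappa(s)=(1+s)/2$, and we set $r^*(s)=0$. For $s>1$, the infimum in (1) has a unique minimizer $r^*(s)>0$.

The lower convex envelope $\breve d_s$ of $d_s$ is linear on $[0,r^*(s)]$ and equals $d_s$ afterwards. We write $\hat a_s=1-(1+s)\breve d_s$. This function is concave and satisfies $\hat a_s(r)\le r/\kappa(s)$, with equality on $[0,r^*(s)]$.

## II. System Model

Let $Y=(Y_1,\dots,Y_K)\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, where the vector $Y_k$ has covariance $\Sigma_k$. The sequence $Y^n=(Y(1),\dots,Y(n))$ is i.i.d. Encoder $k$ maps $Y_k^n$ to an index $Q_k$ in a countable set, and the decoder receives $Q=(Q_1,\dots,Q_K)$. The code attains $(R_1,\dots,R_K,D)$ if
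$$
R_k\ge\frac1nH(Q_k),\qquad D\succeq\frac1n\sum_{i=1}^n\mathbb E\,\mathrm{Cov}\big(Y(i)\mid Q\big). \tag{2}
$$
We call the last average the *error matrix*. It determines the distortion for every remote source $X$ that is jointly Gaussian with $Y$. Indeed, if $\mathbb E[X|Y]=BY$ and the error matrix is $D$, the error covariance for $X$ is $\mathrm{Cov}(X|Y)+BDB^T$.

#### Nearest-Neighbor Source Coding

An encoder has *convex cells* if the preimage of each index is convex up to a null set. Examples are nearest-neighbor quantizers for any quadratic metric, their entropy-constrained and tree-structured versions, lattice quantizers, and linear transform coders. The property is preserved by invertible linear changes of coordinates.

Let $\mathcal R_{\rm cvx}$ be the closure of the set of points attained by such encoders, over all $n$. Concatenation shows that $\mathcal R_{\rm cvx}$ is convex, so a dither known to all parties does not enlarge it.

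#### Compress-and-Estimate Source Coding

A Gaussian test channel has output $J_k^{1/2}Y_k+N_k$, where $J_k\succeq0$ and the $N_k$ are independent standard Gaussian vectors. With $J=\mathrm{diag}(J_1,\dots,J_K)$, the *CE region* $\mathcal R_{\rm CE}$ consists of the points that satisfy
$$
R_k\ge\tfrac12\log\det(I+\Sigma_kJ_k),\qquad D\succeq(\Sigma^{-1}+J)^{-1} \tag{3}
$$
for some $J$. It is closed, because the rates bound $J$.

Each $J_k$ is optimal for a local quadratic distortion, namely the one with weight $\Sigma_k^{-1}+J_k$. For scalar observations, (3) is the CE performance of [2]. The scheme of [1] is the choice $J_k=(\theta^{-1}I-\Sigma_k^{-1})^+$.

Applying (3) to blocks of $p$ letters, dividing the rates by $p$, and averaging the error over the block gives the *block CE region* $\mathcal R^{(p)}_{\rm CE}$. By taking direct sums, the closure of $\bigcup_p\mathcal R_{\rm CE}^{(p)}$ is convex.

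## III. Main Result

### A. Conditions for Equality

We start with achievability, which is a standard random coding argument.

**Proposition 1.** *Every point of every $\mathcal R_{\rm CE}^{(p)}$ is approached by fixed-rate Euclidean nearest-neighbor encoders. The same holds when the decoder has memoryless jointly Gaussian side information.*

Our basic converse concerns one vector encoder. Suppose that $Y\sim\mathcal N(0,I_L)$ and that the decoder also observes $S(i)=FY(i)+N(i)$, with independent standard Gaussian noise. In (2) we then condition on $S^n$ as well, and in (3) the error becomes $(I+F^TF+J)^{-1}$.

**Proposition 2.** *In this setting:*

*(i) $\mathcal R_{\rm cvx}$ is the closure of $\bigcup_p\mathcal R^{(p)}_{\rm CE}$.*

*(ii) If $F^TF=\mathrm{diag}(s_1,\dots,s_L)$, the error matrix of any convex-cell encoder of rate $R$ has diagonal entries*
$$
D_{ll}=\breve d_{s_l}(r_l)\quad\text{for some } r_l\ge0\text{ with }\sum_l r_l\le R. \tag{4}
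$$
*Every such diagonal is achievable.*

We now return to $K$ encoders and no side information. Let $\bar Y=(\Sigma_k^{-1/2}Y_k)_{k\le K}$, and let $\lambda_*\in(0,1]$ be the smallest eigenvalue of its covariance.

**Theorem 3.** *Let $s=1/\lambda_*-1$.*

*(i) $\mathcal R_{\rm cvx}=\mathcal R_{\rm CE}$ if and only if $\lambda_*\ge1/2$.*

*(ii) For any $\lambda_*$, a point whose diagonal blocks satisfy $D_{kk}\prec d_s(r^*(s))\,\Sigma_k$ for all $k$ belongs to $\mathcal R_{\rm cvx}$ if and only if it belongs to $\mathcal R_{\rm CE}$.*

*(iii) Let $v$ be a unit eigenvector for $\lambda_*$. The least mean squared error for $v^T\bar Y$, over convex-cell encoders of rate at most $R$ each, is $\breve d_s(R)$.*

*Proof outline.* We give the decoder a Gaussian observation that makes the terminals conditionally independent. Proposition 2 applies to each terminal and defines a matrix $J_k$. A linear estimation bound then removes the extra observation. See Appendix C. ∎

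#### Discussion

For $K=1$ we have $\lambda_*=1$, and optimizing (3) gives the iDRF. The gap studied in [1] is therefore due to the codebook alone. In a network, the loss from not binning survives any redesign of the codebooks in the cases covered by Theorem 3. For instance, let $Y_k=A_kX+Z_k$, with $X\sim\mathcal N(0,I)$ and independent white noises of variance $\sigma^2$. If $A_kA_k^T\preceq\sigma^2I$ for every $k$, then $\lambda_*\ge1/2$ for any number of sensors.

The converses also apply to some encoders with nonconvex cells. Consider a ReLU network with $N$ hidden units followed by a nearest-neighbor quantizer. Appending the activation pattern to the index makes the cells convex and adds at most $N\log2$ to the entropy. Such an encoder obeys our bounds with its rate increased by $(N/n)\log2$.

### B. Performance Gap

We next consider the CEO version of the model of [1]:
$$
Y_k=AX+Z_k,\qquad X\sim\mathcal N(0,I_M),\qquad Z_k\sim\mathcal N(0,\sigma^2I_L), \tag{5}
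$$
where $X,Z_1,\dots,Z_K$ are independent and $A$ has rank $M$. Let $\gamma_1,\dots,\gamma_M$ be the eigenvalues of $A^TA/\sigma^2$. Let $D_K(R)$ be the least mean squared error per component of $X$ over $\mathcal R_{\rm cvx}$ at sum rate $R$, and let $D_\infty=\inf_KD_K$.

**Theorem 4.** *Let $M=1$ and write $\gamma=\gamma_1$, $r^*=r^*(\gamma)$, $\kappa=\kappa(\gamma)$. Then*
$$
\frac1{D_\infty(R)}=\begin{cases}1+\gamma\,a_\gamma(R),&R\le r^*,\\[2pt] 1+\gamma R/\kappa,&R\ge r^*.\end{cases} \tag{6}
$$
*Moreover:*

*(i) If $R\le r^*$, then $D_K(R)=D_1(R)$ for every $K$.*

*(ii) If $R\ge Kr^*$, then $1/D_K(R)=1+K\gamma\,a_\gamma(R/K)$, which is CE with equal rates.*

*(iii) Let $\gamma>1$ and $\nu=R/r^*\ge1$. Then $D_K(R)=D_\infty(R)$ if $2\le\nu\le K-2$, or if $\nu=N/p$ for integers $p\le N\le K$.*

*(iv) If $\gamma>1$ and $\nu>1$ is not an integer, the distortion of every time-sharing of points of $\mathcal R_{\rm CE}$ at sum rate $R$ exceeds $D_\infty(R)$ by at least a positive constant independent of $K$.*

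*Proof outline.* Proposition 2 shows that one nat buys at most $\gamma/\kappa$ units of Fisher information about $X$. For $\gamma>1$, attaining this bound requires every description to have rate $r^*$, while the total information is spread evenly over time. A tight frame meets both requirements.

Below $r^*$, this bound is loose. There we replace Fisher information by a conditional mutual information, which we control through a concavity property of convex cells. See Appendix D. ∎

For unrestricted encoders and unlimited sensors, the optimal distortion $D_{\rm opt}$ satisfies $R=\frac1{2\gamma}\big(\frac1{D_{\rm opt}}-1\big)+\frac12\log\frac1{D_{\rm opt}}$ [7]. Together with (6), this gives the exact gap at every rate. In particular,
$$
\lim_{R\to\infty}\frac{D_\infty(R)}{D_{\rm opt}(R)}=2\kappa(\gamma). \tag{7}
$$
The limit equals $1+\gamma$ for $\gamma\le1$. It is $(1+o(1))\log\gamma$ as $\gamma\to\infty$: the lower bound follows from $\kappa\ge r^*\ge\frac12\log\gamma$, and the upper bound from taking $e^{2r}=\gamma\log\gamma$ in (1).

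**Theorem 5.** *For any $M$, let $c_l=\kappa(\gamma_l)/\gamma_l$ and $\rho_l=(\theta\sqrt{c_l}-c_l)^+$, with $\theta$ chosen so that $\sum_l\rho_l=R$. Then*
$$
D_\infty(R)\ge\frac1M\sum_{l=1}^M\frac{c_l}{c_l+\rho_l}, \tag{8}
$$
*with equality if each $\rho_l$ is either zero or at least $r^*(\gamma_l)$. In particular, equality holds at every rate if all $\gamma_l\le1$. For any $A$ of rank $M$ and all sufficiently large $R$,*
$$
D_\infty(R)=\frac{\big(\sum_l\sqrt{c_l}\big)^2}{M\big(R+\sum_lc_l\big)}. \tag{9}
$$

### C. Examples with Two Encoders and Two Sources

Take two unit-variance scalar observations with correlation $\varrho\in[0,1)$. Then $\lambda_*=1-\varrho$, so CE gives the whole convex-cell region exactly when $\varrho\le1/2$. For every $\varrho$, the least error for $(Y_1-Y_2)/\sqrt2$ at rate $R$ per encoder is $\breve d_s(R)$, with $s=\varrho/(1-\varrho)$. Identical or shifted lattice codebooks cannot improve on it.

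Next take the parameters used in [1], namely $\gamma_1=20$ and $\gamma_2=0.5$. Then $r^*(20)\approx2.129$ and $\kappa(20)\approx2.771$. Formula (9) holds for $R\ge8.1$ and gives $D_\infty(R)\approx1.275/(R+1.639)$.

For the first component alone, take $K=3$ and $R=1.5\,r^*$. Dividing the rate equally among one, two or three CE encoders gives distortions of about $0.0492$, $0.0453$ and $0.0601$. In the optimal scheme, the three sensors project each pair of samples onto three directions $120^\circ$ apart, one direction per sensor. The distortion is about $0.0416$.

## IV. Conclusion

For nonsingular Gaussian networks, CE coding gives the whole region of convex-cell encoders exactly when $\lambda_*\ge1/2$, and it always does so at low distortion. In the scalar CEO problem with unlimited identical sensors, we found the optimal distortion of these encoders at all rates. Above 0 dB, linear mixing across time can improve on CE with time-sharing.

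We have not determined $\mathcal R_{\rm cvx}$ in general when $\lambda_*<1/2$. It is open whether the block CE regions exhaust it, as they do for one encoder with side information.

## Appendix A: Proof of Proposition 1

It suffices to treat $p=1$, since a block is itself a Gaussian vector. Write $\Sigma_k^{1/2}J_kΣ_k^{1/2}=\sum_bj_bu_bu_b^T$, with orthonormal $u_b$ and $j_b>0$, and put $V_b=u_b^T\Sigma_k^{-1/2}Y_k$. The test channel is equivalent to the scalar channels
$$
U_b=\alpha_bV_b+\sqrt{1-\alpha_b^2}\,N_b,\qquad \alpha_b^2=\frac{j_b}{1+j_b},
$$
and its rate is $\sum_b\frac12\log(1+j_b)$.

For each $b$ at each terminal, independently draw $\lfloor(1+j_b)^{n/2}\rfloor$ points uniformly from the sphere of radius $\sqrt n$. Let $\hat U_b^n$ be the point with the largest inner product with $V_b^n$. A spherical cap of cosine $\alpha\in(0,1)$ has measure $(1-\alpha^2)^{n/2+o(n)}$ [17]. By this estimate and rotation invariance,
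$$
\mathbb E[\hat U_b^n\mid Y^n,S^n]=\alpha_{b,n}\sqrt n\,\frac{V_b^n}{\|V_b^n\|},\qquad\alpha_{b,n}\to\alpha_b,
$$
where $S^n$ is the side information, if any.

The $\hat U_b^n$ are conditionally independent given $(Y^n,S^n)$. Hence the time-averaged second moments of $(Y,S,\hat U)$ converge to those of $(Y,S,U)$. The linear estimator for the test channels therefore attains their error matrix in the limit, on average over the codebooks. By the law of large numbers, concatenating many independently drawn codebooks gives a deterministic code with an arbitrarily close error matrix.

In this code, encoder $k$ maximizes $\langle y,c\rangle$ over a finite set of distinct vectors $c$. The Euclidean nearest-neighbor encoder for the codebook $\{\varepsilon c\}$ maximizes $\langle y,c\rangle-\varepsilon\|c\|^2/2$. For almost every $y$, the two choices agree when $\varepsilon$ is small. Keeping the decoder fixed, dominated convergence completes the proof. ∎

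## Appendix B: Proof of Proposition 2

We use two published facts.

- A Gaussian law with covariance $C$, conditioned on a convex set of positive measure, has covariance at most $C$ [18].
- Let $f$ be a positive, smooth, log-concave probability density on $\mathbb R^d$, with $f\log f$ and $f\log\det\nabla^2(-\log f)$ integrable. Then its differential entropy satisfies [11, Thm. 1]
$$
h(f)\le\frac d2\log(2\pi e)-\frac12\int f\log\det\nabla^2(-\log f). \tag{10}
$$

**Lemma 6.** *Let $Y$ be a standard Gaussian vector, and let $Q$ be a function of $Y$ with convex cells and finite entropy. Let $S=FY+N$, $\Delta=F^TF$ and $\Gamma=\mathrm{Cov}(Y|Q,S)$. Then the random matrix $J=\Gamma^{-1}-I-\Delta$ satisfies*
$$
J\succeq0,\qquad H(Q)\ge\tfrac12\mathbb E\log\det(I+J).
$$

*Proof.* Given $(Q,S)$, the law of $Y$ is a Gaussian with covariance $(I+\Delta)^{-1}$ conditioned on a convex set. Thus $0\prec\Gamma\preceq(I+\Delta)^{-1}$, and $J\succeq0$. The Gaussian entropy bound gives
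$$
H(Q|S)=h(Y|S)-h(Y|Q,S)\ge-\tfrac12\log\det(I+\Delta)-\tfrac12\mathbb E\log\det\Gamma. \tag{11}
$$

Let $f_q$ be the density of $S$ given $Q=q$. It is positive, smooth and bounded, and has a finite second moment. Differentiation gives
$$
\nabla^2(-\log f_q)=I-F\Gamma F^T.
$$
This matrix lies between $(I+FF^T)^{-1}$ and $I$, so (10) applies. Averaging over $q$,
$$
I(Q;S)=h(S)-h(S|Q)\ge\tfrac12\log\det(I+\Delta)+\tfrac12\mathbb E\log\det(I-\Gamma\Delta). \tag{12}
$$
Adding (11) and (12) yields $H(Q)\ge\frac12\mathbb E\log\det(\Gamma^{-1}-\Delta)$. ∎

Apply Lemma 6 to $Y^n$. The error matrix of the code is the mean of the error matrices of the block test channels $J$, and its rate is at least their mean rate. The closure of $\bigcup_p\mathcal R_{\rm CE}^{(p)}$ is convex, so it contains this point. Together with Proposition 1, this proves (i).

For (ii), we show that mixing coordinates does not help, although the objective is not convex.

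**Lemma 7.** *Let $G=\mathrm{diag}(g_l)\succ0$ and $W=\mathrm{diag}(w_l)\succ0$. The minimum over $J\succeq0$ of*
$$
\mathrm{Tr}\,W(G^{-1}+J)^{-1}+\tfrac12\log\det(I+J)
$$
*is attained at a diagonal matrix.*

*Proof.* Define
$$
\beta_l=\max_{j\ge0}\Big[\frac{w_lg_l^2\,j}{1+jg_l}-\tfrac12\log(1+j)\Big].
$$
The minimum over diagonal matrices is $\mathrm{Tr}\,WG-\sum_l\beta_l$.

The objective tends to infinity with $\|J\|$, so it has a global minimizer $J$. Put $\Gamma=(G^{-1}+J)^{-1}$. Stationarity under orthogonal conjugation of $J$ shows that $J$ commutes with $\Gamma W\Gamma$. Choose a common orthonormal eigenbasis $u_i$, with $Ju_i=j_iu_i$. The vectors $z_i=W^{1/2}\Gamma u_i$ are then nonzero and orthogonal, and $\Gamma W\Gamma u_i=\|z_i\|^2u_i$.

Let $q_i=u_i^T(I+j_iG)u_i$. The identities $G=\Gamma(I+JG)$ and $G-\Gamma=\Gamma(J+JGJ)\Gamma$ give
$$
z_i^TW^{1/2}Gu_i=\|z_i\|^2q_i,\qquad \mathrm{Tr}\,W(G-\Gamma)=\sum_ij_i\|z_i\|^2q_i .
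$$
Let $\hat z_i=z_i/\|z_i\|$. Cauchy–Schwarz, applied to the first identity with weight $I+j_iG$, gives
$$
\|z_i\|^2q_i\le \hat z_i^TWG^2(I+j_iG)^{-1}\hat z_i.
$$
By the definition of $\beta_l$,
$$
j_i\|z_i\|^2q_i\le \hat z_i^T\mathrm{diag}(\beta_l)\,\hat z_i+\tfrac12\log(1+j_i).
$$
Summing over the orthonormal basis $\hat z_i$ gives $\mathrm{Tr}\,W(G-\Gamma)\le\sum_l\beta_l+\frac12\log\det(I+J)$, as required. ∎

Since $0<D_{ll}\le1/(1+s_l)$, there is a unique $r_l\ge0$ with $D_{ll}=\breve d_{s_l}(r_l)$. Choose $w_l>0$ so that $r_l$ minimizes the convex function $w_l\breve d_{s_l}(r)+r$ on $r\ge0$. Apply Lemmas 6 and 7 in dimension $nL$, with each $w_l$ and each $g_l=1/(1+s_l)$ repeated $n$ times. This gives
$$
\sum_lw_lD_{ll}+R\ge\sum_l\min_{r\ge0}\big[w_ld_{s_l}(r)+r\big]\ge\sum_l(w_lD_{ll}+r_l),
$$
which proves (4). Achievability follows from Proposition 1 by time-sharing on each coordinate. ∎

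## Appendix C: Proof of Theorem 3

We may assume that $\Sigma_k=I$ for all $k$. Fix a convex-cell code with rates $R_k$ and error matrix $D$. Let
$$
\Delta=\lambda_*^{-1}I-\Sigma^{-1}\succeq0,\qquad S(i)=\Delta^{1/2}Y(i)+N(i),
$$
and let $\Gamma$ be the error matrix given $(Q,S^n)$. Then $0\prec\Gamma\preceq D$.

Since $\mathrm{Cov}(Y|S)=\lambda_*I$, the terminals are independent given $S^n$. Hence $\Gamma=\mathrm{diag}(\Gamma_1,\dots,\Gamma_K)$, where $\Gamma_k$ is the error matrix of $Y_k$ given $(Q_k,S^n)$. The statistic $\mathbb E[Y_k|S]$ is sufficient for $Y_k$ and is equivalent to observing $\sqrt s\,Y_k$ in standard Gaussian noise. Apply Proposition 2(ii) in an eigenbasis of $\Gamma_k$. The eigenvalues of $\Gamma_k$ are
$$
\breve d_s(r_{k,l}),\qquad\text{with } r_{k,l}\ge0,\quad\sum_lr_{k,l}\le R_k. \tag{13}
$$

Next let $E(i)=Y(i)-\mathbb E[Y(i)|Q]$. From $(Q,S^n)$ one can compute $\Delta^{1/2}E(i)+N(i)$. Estimate $E(i)$ from it with the linear filter that is optimal for covariance $D$. The time-averaged error is $(D^{-1}+\Delta)^{-1}$, so $\Gamma\preceq(D^{-1}+\Delta)^{-1}$. With $J_k=\Gamma_k^{-1}-\lambda_*^{-1}I\succeq0$, this reads
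$$
D\succeq(\Sigma^{-1}+J)^{-1}.
$$

Suppose that all $r_{k,l}\ge r^*(s)$. Then $J_k$ has eigenvalues $e^{2r_{k,l}}-1$, so $\frac12\log\det(I+J_k)\le R_k$ and the point lies in $\mathcal R_{\rm CE}$. The supposition holds if $\lambda_*\ge1/2$, because then $r^*(s)=0$. It also holds if $D_{kk}\prec d_s(r^*(s))I$ for all $k$, because $\Gamma_k\preceq D_{kk}$. Since $\mathcal R_{\rm CE}$ is closed, this and Proposition 1 prove (ii) and the "if" part of (i).

If all rates are at most $R$, then (13) gives $v^TDv\ge v^T\Gamma v\ge\breve d_s(R)$. For achievability, write $v=(v_1,\dots,v_K)$ and take
$$
J_k=(e^{2r}-1)\,v_kv_k^T/\|v_k\|^2,
$$
with $J_k=0$ if $v_k=0$. Each rate is at most $r$, and $Jv=(e^{2r}-1)v$. The error for $v^TY$ is therefore $d_s(r)$. Time-sharing attains $\breve d_s(R)$, which proves (iii).

Finally, a point of $\mathcal R_{\rm CE}$ with all rates at most $R$ has $J\preceq(e^{2R}-1)I$, and hence $v^TDv\ge d_s(R)$. If $\lambda_*<1/2$, then $s>1$ and $\breve d_s(R)<d_s(R)$ for $0<R<r^*(s)$. The regions then differ. ∎

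## Appendix D: Proof of Theorem 4

#### A Fisher information bound

We derive this bound for general $M$. After linear changes of coordinates, sensor $k$ observes
$$
\bar Y_{k,l}=\frac{\sqrt{\gamma_l}\,X_l+Z_{k,l}}{\sqrt{1+\gamma_l}},\qquad l\le M,
$$
with standard Gaussian $Z_{k,l}$, together with $L-M$ coordinates of pure noise. As side information, $X$ has SNR $\gamma_l$ on coordinate $l$ and zero on the others. Let $\tilde Z_{k,l}(i)=\mathbb E[Z_{k,l}(i)|Q_k,X^n]$. Proposition 2(ii) gives
$$
\frac1n\sum_i\mathbb E\,\tilde Z_{k,l}(i)^2=\hat a_{\gamma_l}(r_{k,l}),\qquad\sum_lr_{k,l}\le R_k .
$$

The Gaussian variable $X_l(i)-\sqrt{\gamma_l}\sum_kZ_{k,l}(i)$ is uncorrelated with all the observations, so it is independent of $Q$. Its conditional mean given $(Q,X^n)$ is
$$
\xi(i)=X_l(i)-\sqrt{\gamma_l}\sum_k\tilde Z_{k,l}(i).
$$
Consequently $\mathbb E\big[\xi(i)\big(X_l(i)-\mathbb E[X_l(i)|Q]\big)\big]=1$. Given $X^n$, the variables $\tilde Z_{k,l}(i)$ are centered and independent across $k$. By Cauchy–Schwarz, the average error $\delta_l$ for $X_l$ satisfies
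$$
\frac1{\delta_l}\le\frac1n\sum_i\mathbb E\,\xi(i)^2=1+\gamma_l\sum_k\hat a_{\gamma_l}(r_{k,l}). \tag{14}
$$
For $M=1$, concavity yields
$$
\frac1{D_K(R)}\le1+K\gamma\,\hat a_\gamma(R/K)\le1+\frac{\gamma R}\kappa. \tag{15}
$$

#### Achievability

A test channel of rate $r$ on $\bar Y_k$ is an observation of $X$ with SNR $\gamma a_\gamma(r)$. One sensor therefore attains the first line of (6). Equal rates attain the first bound in (15) when $R\ge Kr^*$, which proves (ii). For $\gamma\le1$, letting $K\to\infty$ proves (6).

Now let $\gamma>1$ and $x^*=\gamma a_\gamma(r^*)=\gamma r^*/\kappa$. Suppose that unit vectors $f_1,\dots,f_N\in\mathbb R^p$ satisfy $\sum_bf_bf_b^T=\nu I$, so that $\nu=N/p$. Suppose also that they are assigned to sensors so that each sensor holds an orthonormal set.

In each block of $p$ letters, a sensor describes its coefficients $f_b^T\bar Y_k^p$ by test channels of rate $r^*$. The noises in all these descriptions are independent. The posterior precision of $X^p$ is thus $(1+\nu x^*)I$, at sum rate $\nu r^*$ per letter. By Proposition 1, the second bound in (15) is attained.

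Such vectors exist for all $N\ge p$ [15], and we may give one to each of $N$ sensors. This proves the second case of (iii). Rational approximation then proves the second line of (6).

For rational $\nu=N/p\in[2,K-2]$, use the construction of [16]. Set $b_1=0$, and for $i=1,\dots,p$ do the following.

1. List $\lfloor\nu-b_i\rfloor$ copies of the coordinate vector $e_i$. Let $\zeta$ be the fractional part of $\nu-b_i$.
2. If $\zeta=0$, set $b_{i+1}=0$. Otherwise, list the two vectors $\sqrt{\zeta/2}\,e_i\pm\sqrt{1-\zeta/2}\,e_{i+1}$ and set $b_{i+1}=2-\zeta$.

At $i=p$ we have $\zeta=0$, because both $p\nu$ and the number $(p-1)\nu+b_p$ of earlier vectors are integers. The cross terms in each pair cancel, so $\sum_bf_bf_b^T=\nu I$.

The vectors that involve a given coordinate are consecutive in the list, and there are at most $\lceil\nu\rceil+2\le K$ of them. Indeed, if two pairs involve coordinate $i$, then $b_i>1$, so there are fewer than $\nu-1$ copies of $e_i$. Assigning the list cyclically to the $K$ sensors therefore gives each sensor vectors with disjoint supports. Since $\mathcal R_{\rm cvx}$ is closed, (iii) follows.

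#### Converse below the threshold

**Lemma 8.** *Let $Y\sim\mathcal N(0,I_n)$, and let $Q$ be a function of $Y$ with convex cells. Define*
$$
b(s)=1-\frac{1+s}n\,\mathbb E\,\mathrm{Tr}\,\mathrm{Cov}(Y\mid Q,\sqrt s\,Y+N).
$$
*Either $b\equiv0$, or $b$ is positive, $(1+s)b(s)$ is nondecreasing, and $1/b$ is concave on $[0,\infty)$.*

*Proof.* Realize the observation as $sY+B_s$, with $B$ a Brownian motion, and let $\Gamma_s$ be the posterior covariance. By [18], $P_s=I-(1+s)\Gamma_s\succeq0$. The covariance equation of stochastic localization [19], applied within each cell, is
$$
d\Gamma_s=\sum_jT_{s,j}\,d\tilde B_{s,j}-\Gamma_s^2\,ds .
$$
Here $\tilde B$ is the innovation Brownian motion, and the symmetric matrices $T_{s,j}$ hold the centered third moments of the posterior. The posterior is log-concave with covariance at most $I$, so these coefficients are uniformly bounded. Itô's formula gives
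$$
\frac d{ds}\mathbb E\,\mathrm{Tr}\,\Gamma_s=-\mathbb E\,\mathrm{Tr}\,\Gamma_s^2,\qquad
\frac d{ds}\mathbb E\,\mathrm{Tr}\,\Gamma_s^2=\sum_j\mathbb E\,\mathrm{Tr}\,T_{s,j}^2-2\,\mathbb E\,\mathrm{Tr}\,\Gamma_s^3 .
$$
It follows that
$$
nb=\mathbb E\,\mathrm{Tr}\,P_s,\qquad nb'=-\mathbb E\,\mathrm{Tr}\,\Gamma_sP_s,\qquad nb''\ge2\,\mathbb E\,\mathrm{Tr}\,\Gamma_s^2P_s .
$$
Thus $-b/(1+s)\le b'\le0$, which proves the dichotomy and the monotonicity. The matrices $\Gamma_s$ and $P_s$ commute and are positive semidefinite, so Cauchy–Schwarz gives $2(b')^2\le bb''$. This is $(1/b)''\le0$. ∎

Let $\gamma>1$ and $0<R<r^*$. We may discard the pure-noise coordinates. Indeed, revealing them to the decoder gives a mixture of convex-cell codes with no larger average rates or distortion, and $\mathcal R_{\rm cvx}$ is convex.

For $t>0$, let $T^n=\sqrt t\,X^n+N^n$. For each $\bar Y_k$, this is side information with SNR $\tau=\gamma t/(1+\gamma+t)$, which ranges over $(0,\gamma)$. Define
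$$
\psi_\tau(r)=\frac12\int_\tau^\gamma\frac{a_s(r)}{1+s}\,ds=\frac12\log\Big(1+\frac{\gamma a_\gamma(r)}{1+t}\Big),\qquad\eta_\tau=\sup_{r>0}\frac{\psi_\tau(r)}r .
$$
We claim that every convex-cell encoder satisfies
$$
I(X^n;Q_k\mid T^n)\le\eta_\tau H(Q_k). \tag{16}
$$

Let $b$ be the function of Lemma 8 for this encoder. The I-MMSE identity [20] gives
$$
I(X^n;Q_k|T^n)=\frac n2\int_\tau^\gamma\frac{b(s)}{1+s}\,ds,\qquad H(Q_k)\ge\frac n2\int_0^\infty\frac{b(s)}{1+s}\,ds. \tag{17}
$$
The claim is trivial if $b\equiv0$. Otherwise, let $\ell$ be the affine function that agrees with $1/b$ at $\tau$ and $\gamma$. By concavity, $b\le1/\ell$ on $[\tau,\gamma]$, and $b\ge1/\ell>0$ on the rest of $[0,\infty)$. Replacing $b$ by $1/\ell$ can therefore only increase the ratio of the first integral in (17) to the second.

The slope of $\ell$ is positive, because $\ell>0$ and $H(Q_k)<\infty$. Since $(1+s)b(s)$ is nondecreasing, $\ell(-1)\ge0$. Hence $\ell(s)$ is proportional to $s+e^{2r}$ for some $r\ge0$. If $r>0$, then $1/\ell$ is proportional to $s\mapsto a_s(r)$. Because $\frac12\int_0^\infty\frac{a_s(r)}{1+s}ds=r$, the ratio for $1/\ell$ is $\psi_\tau(r)/r$. The case $r=0$ follows by continuity. This proves (16).

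Let $\delta$ be the distortion of a code of sum rate $R$. The linear estimation argument of Appendix C bounds the error given $(Q,T^n)$ by $(1/\delta+t)^{-1}$. The Gaussian entropy bound, the conditional independence of the $Q_k$ given $X^n$, and (16) give
$$
\frac12\log\Big(1+\frac{1/\delta-1}{1+t}\Big)\le\frac1nI(X^n;Q|T^n)\le\frac1n\sum_kI(X^n;Q_k|T^n)\le\eta_\tau R. \tag{18}
$$

It remains to choose $\tau$. With $z=e^{2r}$,
$$
\psi_\tau'(r)=\frac{(\gamma-\tau)z}{(z+\tau)(z+\gamma)}.
$$
This derivative increases for $z<\sqrt{\tau\gamma}$ and decreases afterwards. Since $\psi_\tau(0)=0$, any positive solution of $r\psi_\tau'(r)=\psi_\tau(r)$ is a global maximizer of $\psi_\tau(r)/r$.

For small $\tau$, the function $\psi_\tau$ is strictly concave, so $R\psi_\tau'(R)/\psi_\tau(R)<1$. As $\tau\to\gamma$, this ratio tends to $Ra_\gamma'(R)/a_\gamma(R)$, which exceeds $1$ because $R<r^*$. For some intermediate $\tau$, therefore, $\eta_\tau R=\psi_\tau(R)$.

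Then (18) gives $1/\delta\le1+\gamma a_\gamma(R)$. Inequality (18) passes to limits of codes, so this proves (i) and completes (6).

#### Time-sharing is strictly suboptimal

A CE point with rates $r_k$ has distortion at least $1/(1+x)$, where $x=\sum_k\gamma a_\gamma(r_k)$. Let $x_0=\gamma R/\kappa=\nu x^*$, and define
$$
\Phi=\Big[\frac1{1+x}-\frac1{1+x_0}+\frac{x-x_0}{(1+x_0)^2}\Big]+\frac\gamma{(1+x_0)^2}\sum_k\Big[\frac{r_k}\kappa-a_\gamma(r_k)\Big].
$$
Every bracket is nonnegative. For any time-sharing at sum rate $R$, the mean of $\Phi$ is at most the excess distortion over $D_\infty(R)$. It suffices to show that $\inf\Phi>0$, where the infimum is over all $K$ and all rates.

Suppose that $\Phi\to0$ along a sequence. The first bracket forces $x\to x_0$. Since $\gamma>1$, the function $r/a_\gamma(r)-\kappa$ is bounded away from zero outside any neighborhood of $r^*$. Sensors with rates outside that neighborhood therefore contribute $o(1)$ to $x$. Shrinking the neighborhood shows that $x_0$ is an integer multiple of $x^*$. This contradicts the assumption on $\nu$ and proves (iv). ∎

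## Appendix E: Proof of Theorem 5

In (14), put $\rho_l'=\sum_kr_{k,l}$, so that $\sum_l\rho_l'\le R$. Since $\hat a_{\gamma_l}(r)\le r/\kappa(\gamma_l)$, we have
$$
\delta_l\ge\frac{c_l}{c_l+\rho'_l}.
$$
The sum of the right sides is convex in $(\rho_l')$. Minimizing it under the rate constraint gives $\rho_l'=(\theta\sqrt{c_l}-c_l)^+$, which proves (8).

For achievability, assign a separate group of sensors to each component $l$, with sum rate $\rho_l$. If $\rho_l=0$ or $\rho_l\ge r^*(\gamma_l)$, Theorem 4 shows that this group can approach the error $c_l/(c_l+\rho_l)$.

This condition always holds when all $\gamma_l\le1$. For general $A$, it holds once $\theta\sqrt{c_l}\ge c_l+r^*(\gamma_l)$ for all $l$. In that case $\theta=(R+\sum_lc_l)/\sum_l\sqrt{c_l}$, and substituting in (8) gives (9). ∎
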